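\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\defeq}{\triangleq}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{The Exact Worst-Case Loss of Markov Information-Theoretic\\ Path Planning on a Transect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot sampling a Gaussian process field along a transect can plan quickly by conditioning each measurement on the previous one only. Low, Dolan, and Khosla bounded the entropy lost by this Markov-based policy. Their bound is at least $t(t+1)\xi^4/(4\rho^2)$ and requires $\xi<\rho/t$, where $t+2$ is the number of columns, $\xi$ is the signal correlation between adjacent columns, and $\rho-1$ is the noise-to-signal ratio. This paper determines the worst-case loss exactly, as the log-determinant of an explicit Toeplitz matrix. The formula holds for every horizon and noise level when $\xi\le3/8$, and its value then lies between $0.5$ and $0.53$ times $t\xi^8/\rho^2$. For every other $\xi<1$, it holds once the horizon is long enough. We also prove that, for $\xi\le3/8$, the policy is exactly optimal at every horizon if the width of the transect is at most $\sqrt3$ times the column spacing, both measured in length-scales. The constant $\sqrt3$ is best possible. The condition is met on a plankton density transect from the original study, where the original guarantee does not apply.
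\end{abstract}

\section{Introduction}
\label{sect:intro}
Environmental fields such as temperature and plankton density are commonly modeled as Gaussian processes (GPs). A robot that can sample only a few locations minimizes the posterior entropy of the others by following a path of maximum entropy \cite{Shewry87,Low09}. The entropy of each measurement depends on all earlier sampling locations, so the dynamic program for this path has exponentially many states.

The work of \cite{Low11} avoids this cost in the transect sampling task by conditioning each measurement on its predecessor alone. How much entropy does the resulting Markov-based policy give up? The main theorem of that work \cite[Theorem~5]{Low11} concerns one robot on a transect of $t+2$ columns. Let $\xi$ be the signal correlation between horizontally adjacent locations and let $\rho-1$ be the noise-to-signal ratio. The theorem states that if $\xi<\rho/t$, then the loss is at most
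\begin{equation}
\epsilon_0\defeq-\frac12\sum_{i=1}^t\log\left(1-\frac{\xi^4}{(\rho/i-\xi)(\rho-\xi^2)}\right)\ \ge\ \frac{t(t+1)\xi^4}{4\rho^2}\ .
\label{eq:old}
\end{equation}
For a given field and column spacing, the hypothesis fails on every sufficiently long transect.

The work of \cite{Cao13} extends the planner to longer memories and lets it choose its starting locations. For $k$ robots and a memory of one column, its Theorem~2 states the loss bound
\begin{equation}
k^2(t+1)^2\log\left(1+\frac{\xi^8}{\rho(\rho-1)}\right).
\label{eq:cao}
\end{equation}
This is also quadratic in the horizon, and it diverges as the noise vanishes. Moreover, it is false as stated for two robots (Proposition~\ref{prop:two}), so we do not use it. Maximum-entropy sampling can be solved exactly by dynamic programming when the covariance matrix or its inverse is tridiagonal \cite{AlThani23,Fampa26}, but the squared exponential covariance has neither property.

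The proof of (\ref{eq:old}) bounds, uniformly over paths, the conditional mutual information that the Markov assumption neglects. Along a straight path, that information really is of order $\xi^4$, so this approach cannot give a higher power of $\xi$. We instead identify the path that the policy follows and compare it directly with all other paths. Our contributions, in the one-robot setting of (\ref{eq:old}), are:
\begin{itemize}
\item determining the worst-case loss exactly, for all horizons if $\xi\le3/8$ and for all sufficiently long horizons otherwise (Theorem~\ref{thm:main} in Section~\ref{sect:guarantee}). For $\xi\le3/8$, it is at most $0.53\,t\xi^8/\rho^2$, which is at most $2.12\,\xi^4/(t+1)$ times $\epsilon_0$ whenever (\ref{eq:old}) applies;
\item proving that the policy loses nothing on narrow transects, under a condition that involves neither the horizon nor the noise (Theorem~\ref{thm:opt} in Section~\ref{sect:guarantee});
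\item showing that this width condition is sharp, that it holds on a real transect studied in \cite{Low11}, and that the order $\xi^8$ does not extend to two robots (Section~\ref{sect:examples}).
\end{itemize}

Several ideas in the proofs are classical. Our certificates are tangent planes of the log-determinant, as in covariance selection \cite{Dempster72}. One of them is a Fourier test function in the spirit of linear programming bounds for energy minimization \cite{Cohn07}. The threshold $\sqrt3$ reflects the link between maximum-entropy and maximin-distance designs in the limit of weak correlation \cite{Johnson90}. That limit is taken with the design size fixed, whereas we fix the correlation and allow any horizon.

\section{Transect Sampling Task}
\label{sect:task}
We use the task of \cite{Low11}. The transect is a grid with $r\ge2$ rows and $n\defeq t+2$ columns, indexed $0,\ldots,t+1$. Its horizontal and vertical spacings are $\omega_1$ and $\omega_2$. An adversary places the robot in column $0$. The robot then visits the columns from left to right and takes one measurement in each, in any row it chooses. Except in Section~\ref{sect:two}, there is a single robot.

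\section{Non-Markovian Path Planning}
\label{sect:nmpp}
\subsection{Notations and Preliminaries}
Logarithms are natural. We write $|X|$ for a determinant and $\|\cdot\|$ for the Euclidean and spectral norms. Applying $\log z\le z-1$ to the eigenvalues of $QX$ gives, for positive definite $n\times n$ matrices $X$ and $Q$,
\begin{equation}
\log|X|\le\tr(QX)-n-\log|Q|\ .
\label{eq:tangent}
\end{equation}
For a real, even, continuous, $2\pi$-periodic function $h$, let $\av{h}$ be its mean, $h_l$ its Fourier coefficients, and $T_n(h)\defeq(h_{i-j})$ its $n\times n$ Toeplitz matrix. The eigenvalues of $T_n(h)$ lie between $\min h$ and $\max h$. If $h>0$, Szeg\H{o}'s theorem \cite{Grenander58} says that $|T_{m+1}(h)|/|T_m(h)|$, $m\ge0$, decreases to $\exp\av{\log h}$. In particular,
\begin{equation}
\log|T_n(h)|\ge n\av{\log h}\ .
\label{eq:szego}
\end{equation}

\subsection{Gaussian Process-Based Environmental Field}
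The measurements at locations $u$ and $v$ are jointly Gaussian with covariance
\[
\sigma_s^2\exp\left\{-\frac{(u_1-v_1)^2}{2\ell_1^2}-\frac{(u_2-v_2)^2}{2\ell_2^2}\right\}+\sigma_n^2\delta_{uv}\ ,
\]
where $\sigma_s^2>0$ and $\sigma_n^2\ge0$. Define
\[
\xi\defeq e^{-\omega_1^2/(2\ell_1^2)},\qquad \rho\defeq1+\frac{\sigma_n^2}{\sigma_s^2},\qquad W\defeq\frac{(r-1)\omega_2}{\ell_2},\qquad \kappa(z)\defeq e^{-z^2/2},\qquad g\defeq\kappa(W)\ .
\]
Thus $W$ is the normalized width of the transect, and $g$ is the signal correlation between its two edges.

A path is a vector $y\in[0,W]^n$ of vertical grid coordinates in units of $\ell_2$. Let $Z_i$ be its measurement in column $i$, scaled to unit variance. The covariance matrix $X(y)$ of $Z_0,\ldots,Z_{n-1}$ has entries
\[
X_{ij}=f_{i-j}G_{ij},\qquad G_{ij}\defeq\kappa(y_i-y_j)\in[g,1],\qquad f_0\defeq1,\qquad f_l\defeq\xi^{l^2}/\rho\quad(l\ne0)\ .
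\]
We call $|i-j|$ the \emph{lag} of an entry and abbreviate $a\defeq f_1=\xi/\rho$ and $b\defeq f_2=\xi^4/\rho$. We also need the functions
\[
f(\phi)\defeq\sum_{l\in\mathbb Z}f_l\cos l\phi,\qquad d(\phi)\defeq\frac{f(\phi)+f(\pi-\phi)}2,\qquad c(\phi)\defeq\frac{f(\phi)-f(\pi-\phi)}{f(\phi)+f(\pi-\phi)}\ .
\]
The even harmonics of $f$ add up to $d$ and the odd ones to $cd$. By Jacobi's triple product,
\begin{equation}
f(\phi)=1-\frac1\rho+\frac1\rho\prod_{j\ge1}(1-\xi^{2j})(1+2\xi^{2j-1}\cos\phi+\xi^{4j-2})\ .
\label{eq:jacobi}
\end{equation}
Hence $f>1-1/\rho\ge0$, both $f$ and $c$ decrease on $[0,\pi]$, and $|c|\le c(0)<1$. Since $X(y)$ is the entrywise product of $T_n(f)$ and the correlation matrix $G$, the Schur product theorem gives
\begin{equation}
X(y)\succeq f(\pi)I\ .
\label{eq:floor}
\end{equation}

\subsection{Maximum-Entropy Planning}
Gaussian posterior covariances do not depend on the measured values, so planning reduces to choosing a path \cite{Low09}. The value of a policy that follows $y$ is
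\[
\mathbb H[Z_{1:t+1}\mid Z_0]=\tfrac12\log|X(y)|+\text{const},
\]
where the constant, which absorbs our scaling, is the same for all paths. The optimal non-Markovian policy $\pi^*$ maximizes this value over the paths that start at $y_0$. We denote the maximum by $V_0^{\pi^*}(y_0)$.

\section{Markov-Based Path Planning}
\label{sect:mpp}
The Markov-based policy $\wt\pi$ of \cite{Low11} maximizes $\sum_{i=0}^t\mathbb H[Z_{i+1}\mid Z_i]$ instead. Let $V_0^{\wt\pi}(y_0)$ be its true value. Its loss and its worst-case loss are
\[
L\defeq V_0^{\pi^*}(y_0)-V_0^{\wt\pi}(y_0),\qquad L_t(\xi,\rho)\defeq\sup_{r,\,W,\,y_0}L\ .
\]
So $L_t(\xi,\rho)$ is the smallest valid guarantee that depends, like (\ref{eq:old}), only on $t$, $\xi$, and $\rho$. All proofs are in Appendix~\ref{sect:proofs}.

\subsection{The Planned Path}
By symmetry, we assume that the starting coordinate $u\defeq y_0$ is at most $W/2$.

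\begin{lemma}
\label{lem:zigzag}
Policy $\wt\pi$ follows the zigzag $\wt y\defeq(u,W,0,W,0,\ldots)$ or, if $u=W/2$, possibly its mirror image.
\end{lemma}

We write $\wt X$, $\wt G$, and $\wt Z_i$ for the quantities associated with $\wt y$. The zigzag returns to the same row every two columns, and the Markov objective ignores the redundancy of these visits. To measure it, let $w_m$ be the variance of a scaled measurement given those taken $2,4,\ldots,2m$ columns later in the same row, with $w_0=1$. Define
\begin{equation}
\epsilon^*_t\defeq-\frac12\log|T_{t+2}(d)|=-\frac12\sum_{i=2}^{t+1}\log w_{\lfloor i/2\rfloor}\ .
\label{eq:eps}
\end{equation}
The matrix $T_{t+2}(d)$ has unit diagonal, entries $\xi^{l^2}/\rho$ at even lags $l\ne0$, and zeros at odd lags. The second equality in (\ref{eq:eps}) is the chain rule.

\begin{lemma}
\label{lem:lower}
For all $t$, $\xi$, and $\rho$, we have $L_t(\xi,\rho)\ge\epsilon_t^*$. Furthermore:
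\begin{enumerate}
\item[(a)] If $\xi\le3/8$, then $0.5\,t\xi^8/\rho^2\le\epsilon^*_t\le0.53\,t\xi^8/\rho^2$.
\item[(b)] With $\lambda\defeq-\frac12\av{\log d}$, we have $\epsilon_t^*\le t\lambda$ and $\epsilon_t^*/t\to\lambda$. If $\rho=1$, then $\lambda=-\frac12\sum_{j\ge1}\log(1-\xi^{8j})$.
\end{enumerate}
\end{lemma}

\subsection{Performance Guarantees}
\label{sect:guarantee}
The lower bound in Lemma~\ref{lem:lower} comes from fields whose rows are nearly independent. We will show that correlation between rows does not make the loss any larger. For weak horizontal correlation, enough vertical correlation removes the loss entirely:

\begin{theorem}
\label{thm:opt}
If $\xi\le3/8$ and $g\ge\xi^3$, then $L=0$ for every horizon, noise level, number of rows, and starting location.
\end{theorem}

The condition $g\ge\xi^3$ is the same as $W\le\sqrt3\,\omega_1/\ell_1$. In normalized coordinates, it says that an edge-to-edge leg of the zigzag is no longer than the distance between successive visits to one edge. The next lemma covers the wider transects.

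\begin{lemma}
\label{lem:wide}
If $\xi\le3/8$ and $g\le\xi^3$, then $L\le\epsilon_t^*$.
\end{lemma}

Both results use the diagonal dominance of $\wt X$, which can fail for larger $\xi$. There we split the columns into the even ones $\mathcal E$ and the odd ones $\mathcal O$. Relative to independent measurements, the zigzag loses at most $\epsilon_t^*$ within these two classes, plus the mutual information between them. It is therefore enough to show that every path loses at least that mutual information. We compare both quantities with
\[
\Phi(g)\defeq-\av{\log(1+gc)}=-\tfrac12\av{\log(1-g^2c^2)}\ .
\]
From here on, $C$ denotes positive constants that depend only on $\xi$ and $\rho$ and may change from line to line.

\begin{lemma}
\label{lem:mi}
Fix $\xi$ and $\rho$. As $n\to\infty$, uniformly in $W$ and $u$,
\[
2\,\mathbb I[\wt Z_{\mathcal E};\wt Z_{\mathcal O}]\le n\Phi(g)+o(n)\sqrt g\ .
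\]
\end{lemma}

\begin{lemma}
\label{lem:all}
If $g\ge1/10$ or $\xi\ge3/8$, then every $y\in[0,W]^n$ satisfies
\[
-\log|X(y)|\ge n\Phi(g)+(n/C-C)\sqrt g\ .
\]
\end{lemma}

The surplus in Lemma~\ref{lem:all} and the error in Lemma~\ref{lem:mi} carry the same factor $\sqrt g$. For long horizons, the surplus therefore exceeds the error at all widths at once. This leads to the main result.

\begin{theorem}
\label{thm:main}
For every $\xi\in(0,1)$ and $\rho\ge1$, there is a finite $t_0(\xi,\rho)$ such that
\[
L_t(\xi,\rho)=\epsilon_t^*\qquad\text{for all }t\ge t_0(\xi,\rho)\ .
\]
That is, $\wt\pi$ is $\epsilon_t^*$-optimal on every such transect, and no smaller bound is valid. If $\xi\le3/8$, one can take $t_0=0$. In all cases, $\epsilon_t^*\le L_t(\xi,\rho)\le\epsilon_t^*+C$ for every $t$.
\end{theorem}

In particular, the worst-case loss per column tends to $\lambda$ for every field, however strongly correlated and even without noise.

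\medskip\noindent\textsc{Remark.} When $u=0$, the proofs do not need the competing path to start at $u$, because column $0$ can then be treated like any other column. So Theorems~\ref{thm:opt} and~\ref{thm:main} also hold when both planners choose their starting locations, as in \cite{Cao13}.

\section{Examples and Discussion}
\label{sect:examples}
\subsection{Plankton Density Field}
One transect in \cite{Low11} measures $314$~m by $1765$~m and is discretized into an $8\times45$ grid. Its fitted parameters are $\ell_1=27.53$~m, $\ell_2=134.64$~m, and $\rho\approx1.019$. Whether the samples are placed at cell centers or extend to the boundary, we have
\[
\omega_1/\ell_1>1.42,\qquad 0.34<\xi<0.365,\qquad W<2.34<1.42\sqrt3\ .
\]
Guarantee (\ref{eq:old}) would require $\xi<0.024$. Theorem~\ref{thm:opt} does apply. Under the fitted model, it shows that the Markov-based path of one robot is optimal among all $8^{44}$ paths from each starting location. The other grids in \cite{Low11} have $\xi>3/8$, and we do not know whether their horizons exceed $t_0$.

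\subsection{Sharpness of the Width Condition}
Beyond the threshold of Theorem~\ref{thm:opt}, the loss can be asymptotically as large as the worst case.

\begin{proposition}
\label{prop:sharp}
Fix $p>3$, $t\ge1$, and $\rho\ge1$, and let $W=\sqrt p\,\omega_1/\ell_1$ and $u=0$. There is an $r$, depending only on $p$, for which $L/\epsilon_t^*\to1$ as $\xi\to0$.
\end{proposition}

\subsection{Two Robots}
\label{sect:two}
A team of $k$ robots samples $k$ distinct rows in each column. The Markov-based policy is defined as before, with vector measurements $Z_i$. The following example shows why our results, like (\ref{eq:old}), are stated for one robot.

\begin{proposition}
\label{prop:two}
Let $k=2$, $r=3$, and $t=1$, and let adjacent rows have signal correlation $\xi^3$. Suppose that the robots start in the two outer rows, or that the planners choose their starting rows. For fixed $\rho$ and $\xi\to0$, the Markov-based policy loses at least $\xi^4/(2\rho^4)-O(\xi^6)$.
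\end{proposition}

For fixed $\rho>1$ and small $\xi$, this loss exceeds (\ref{eq:cao}).

\section{Conclusion}
For one robot, the worst-case loss of Markov-based planning is the redundancy $\epsilon_t^*$ created by revisiting the edges of the transect. It grows linearly with the horizon and is of order $\xi^8$ for weak correlation. When $\xi\le3/8$, the loss vanishes on transects of normalized width at most $\sqrt3\,\omega_1/\ell_1$.

We have not estimated $t_0$. For $\xi>3/8$ and $t<t_0$, we prove the formula only up to an additive constant, and we do not know whether it is exact. The earlier guarantee (\ref{eq:old}) reaches into that range only when $t<8\rho/3$. Settling these short horizons and finding the exact loss of a team are left open.

\appendix
\section{Proofs}
\label{sect:proofs}
When $\xi\le3/8$, comparison with geometric series gives the following bounds, in which all sums are over positive $l$:
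\begin{equation}
\begin{gathered}
a\le0.375,\qquad b=\xi^3a\le0.0198,\qquad 2\sum_{l\ge3}f_l\le0.015\,b,\qquad\sum_{l\ge3}lf_l\le0.023\,b,\\
\sum_{l\text{ odd}}f_l\le1.001\,a,\qquad\sum_{l\text{ even}}f_l\le1.001\,b\ .
\end{gathered}
\label{eq:num}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:zigzag}}
Up to a constant, $\mathbb H[Z_{i+1}\mid Z_i]=\frac12\log(1-a^2\kappa(y_{i+1}-y_i)^2)$. This is strictly increasing in $|y_{i+1}-y_i|$, which is at most $W-u$ for $i=0$ and at most $W$ for $i\ge1$. The zigzag attains all these maxima simultaneously. Every maximizer of the sum must do the same, and this determines it as stated.

\subsection{Proof of Lemma~\ref{lem:lower}}
Take $r=n$ and $u=0$, and let $W\to\infty$. Then $\wt X\to T_n(d)$, while $X(y)\to I$ for a path that visits each row once. Hence $L_t(\xi,\rho)\ge\epsilon_t^*$.

(a) For $m\ge1$, we have $1-w_m=\eta^\top D^{-1}\eta$, where $\eta=(f_2,\ldots,f_{2m})^\top$ and $D=(f_{2i-2j})$. By (\ref{eq:num}), $\|\eta\|\le1.001b$ and $\|D-I\|\le0.04$. Also, $w_m\le w_1=1-b^2$. Therefore,
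\begin{equation}
b^2\le1-w_m\le1.045\,b^2\qquad(m\ge1)\ .
\label{eq:w}
\end{equation}
So each of the $t$ terms $-\frac12\log w_{\lfloor i/2\rfloor}$ in (\ref{eq:eps}) lies between $0.5b^2$ and $0.53b^2$.

(b) By Szeg\H{o}'s theorem, $w_m$ decreases to $\exp\av{\log d}$, which gives the first two claims. Next, $d(\phi)$ equals $f(2\phi)$ with $\xi$ replaced by $\xi^4$. For $\rho=1$, the formula for $\lambda$ follows from (\ref{eq:jacobi}), because $\log(1+2z\cos\phi+z^2)$ has mean zero for $|z|<1$.

\subsection{Two Lemmas on the Vertical Correlation}
\begin{lemma}
\label{lem:three}
Let $y,y',y''\in[0,W]$.
\begin{enumerate}
\item[(a)] $\kappa(y)+\kappa(W-y)\ge\min(1+g,2g^{1/4})$. The minimum equals $1+g$ if $g\ge1/10$.
\item[(b)] $\kappa(y-y')+\kappa(y'-y'')+\kappa(y-y'')\ge g+\min(1+g,2g^{1/4})$.
\item[(c)] $1-\kappa(y-y'')\le\Lambda'\{\kappa(y-y')+\kappa(y'-y'')-2g\}$, where $\Lambda'\defeq\max(1,1/(10g))$.
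\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $y=W/2+z$, the sum equals $2g^{1/4}e^{-z^2/2}\cosh(Wz/2)$. Its logarithm is concave in $z^2$ because $\tanh(x)/x$ decreases for $x>0$. So the minimum is at $z=0$ or $|z|=W/2$. The concave function $2g^{1/4}-1-g$ is positive at $g=1/10$ and zero at $g=1$, which gives the second claim.

(b) Sort the three points. The two consecutive gaps add up to at most $W$, so (a) bounds the sum of their two terms. The remaining term is at least $g$.

(c) For $g\ge1/10$, this is (b). For $g<1/10$, write $|y-y'|$, $|y'-y''|$, and $|y-y''|$ as $s_1W$, $s_2W$, and $s_3W$, and set
\[
F(z)\defeq e^{z(1-s_1^2)}+e^{z(1-s_2^2)}-2-10(1-e^{-zs_3^2})\ .
\]
This function is convex and $F(0)=0$. The case $g=1/10$ gives $F(\log10)\ge0$. Hence $F(\log(1/g))\ge0$, which is the claim.
\end{proof}

Set $\Lambda\defeq2$ if $W\le1$ and $\Lambda\defeq\max(2,\,0.607/(Wg))$ if $W>1$. Set $\Lambda_0\defeq\max(4,\Lambda)$ and $\Lambda_l\defeq\Lambda$ for $l\ge1$.

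\begin{lemma}
\label{lem:defect}
Let $y_0=u$ and $\Delta_l\defeq G_{l,l+1}-\wt G_{l,l+1}$. Then $\Delta_l\ge0$ and
\[
|G_{ij}-\wt G_{ij}|\le\sum_{l=i}^{j-1}\Lambda_l\Delta_l\qquad(i<j)\ .
\]
\end{lemma}
\begin{proof}
Let $\delta_l\defeq|\wt y_{l+1}-\wt y_l|-|y_{l+1}-y_l|$. This is nonnegative, and hence so is $\Delta_l$. We first show that
\begin{equation}
\bigl||y_j-y_i|-|\wt y_j-\wt y_i|\bigr|\le\sum_{l=i}^{j-1}\delta_l\ .
\label{eq:dist}
\end{equation}
For $l\ge1$, we have $|y_{l+1}-(W-y_l)|\le W-|y_{l+1}-y_l|=\delta_l$. So $y_j$ is within $\sum_{l=i+1}^{j-1}\delta_l$ of the point $y^\circ$ that equals $y_{i+1}$ if $j-i$ is odd and $W-y_{i+1}$ if $j-i$ is even. It remains to check that $|y^\circ-y_i|$ is within $\delta_i$ of $|\wt y_j-\wt y_i|$.
\begin{itemize}
\item For odd $j-i$, this is the definition of $\delta_i$.
\item For even $j-i$ and $i\ge1$, it is the inequality just used.
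\item For even $j$ and $i=0$, it reads $\bigl||W-y_1-u|-u\bigr|\le\delta_0$. If $y_1\ge u$, then $\delta_0=W-y_1$ and this is the triangle inequality. If $y_1<u$, the left side is $|W-2u-y_1|\le W-2u+y_1=\delta_0$.
\end{itemize}
This proves (\ref{eq:dist}).

Let $\kappa_*$ be the maximum of $|\kappa'|$ on $[0,W]$. It equals $Wg$ if $W\le1$ and $\kappa(1)<0.607$ otherwise. By (\ref{eq:dist}), it suffices to show that $\kappa_*\delta_l\le\Lambda_l\Delta_l$. We have $\Delta_l=\kappa(z-\delta_l)-\kappa(z)$ with $\delta_l\le z$, where $z=W$ for $l\ge1$ and $z=W-u\ge W/2$ for $l=0$. The function $\kappa$ is concave on $[0,1]$, and $|\kappa'|\ge Wg$ on $[1,W]$. Therefore,
\[
\Delta_l\ge\delta_l\,\frac{1-\kappa(z)}z\ge\delta_l\,\frac{z\kappa(z)}2\quad(z\le1),\qquad\Delta_l\ge\delta_l\min(1-\kappa(1),Wg)\quad(z>1)\ .
\]
If $W\le1$, this gives $\kappa_*\delta_l\le(2W/z)\Delta_l$. If $z>1$, it gives $\kappa_*\delta_l\le\Lambda\Delta_l$. If $z\le1<W$, then $l=0$ and $z>1/2$, and it gives $\kappa_*\delta_0\le4\Delta_0$.
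\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
Let $Q\defeq\wt X^{-1}$. By (\ref{eq:tangent}), it suffices to show that every path starting at $u$ satisfies
\begin{equation}
\sum_{i<j}Q_{ij}f_{j-i}(G_{ij}-\wt G_{ij})\le0\ .
\label{eq:kkt}
\end{equation}
We will show that the terms of lag one are nonpositive and outweigh all the others.

\medskip\noindent\emph{Entries of $Q$.} Put $x\defeq ga$, $\bar x\defeq g^{1/4}a$, and $\tau\defeq b/x=\xi^3/g\le1$. The lag-one entries of $\wt X$ equal $x$, except that $\wt X_{01}\in[x,\bar x]$. All off-diagonal entries lie in $[0,\bar x]$. By (\ref{eq:num}), their sum in any row is at most $R\defeq2\bar x+0.04<1$. Define
\[
\bar m\defeq\frac{\bar x}{0.96-\bar x},\quad K\defeq\frac1{1-R\bar m},\quad\mu\defeq\frac{\bar m+1.015\tau}{1-x-b},\quad p\defeq1-(x+b)\mu-1.015\,\tau\bar m\ .
\]

Fix $j$ and let $v_i\defeq Q_{ij}/Q_{jj}$, with $v_i=0$ for indices outside the transect. Then $v_j=1$ and
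\begin{equation}
v_i=-\sum_{l\ne i}\wt X_{il}v_l\qquad(i\ne j)\ .
\label{eq:row}
\end{equation}
Let $m\defeq\max_{i\ne j}|v_i|$. Equation (\ref{eq:row}) gives $m\le R\max(1,m)$, so $m<1$. Separating the term $l=j$ then gives $m\le\bar x(1-m)+Rm$, that is, $m\le\bar m$. Row $j$ of $\wt XQ=I$ yields $1/Q_{jj}\ge1-R\bar m$. Also, $1/Q_{jj}$ is a conditional variance and hence at most $1$.

Let $M\defeq\max_{i\ge j+2}|v_i|$. Applying (\ref{eq:row}) with $i\ge j+2$ and with $i=j+1$ gives, respectively,
\[
M\le x(\bar m+M)+b(1+M)+0.015\,b,\qquad -v_{j+1}\ge x-(x+b)M-1.015\,b\bar m\ .
\]
In summary,
\begin{equation}
1\le Q_{jj}\le K,\qquad Q_{j,j+1}\le-pxQ_{jj},\qquad|Q_{ji}|\le\mu xQ_{jj}\quad(i\ge j+2)\ .
\label{eq:Q}
\end{equation}

\medskip\noindent\emph{Comparison of terms.} The lag-one terms of (\ref{eq:kkt}) are $Q_{l,l+1}a\Delta_l$. For lag two and $i\ge1$, Lemma~\ref{lem:three}(c) gives $|G_{i,i+2}-\wt G_{i,i+2}|\le\Lambda'(\Delta_i+\Delta_{i+1})$. For the remaining terms, we use Lemma~\ref{lem:defect}. Together with (\ref{eq:Q}), this bounds the left side of (\ref{eq:kkt}) by a linear form in the $\Delta_l\ge0$.

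For $l\ge1$, the variable $\Delta_l$ occurs in at most $s$ terms of lag $s$. At most one of its two lag-two terms has $i=0$. So, if $p>0$, its coefficient is at most $xa(K\mu\Theta-p)$, where
\[
\Theta\defeq\xi^3\{\Lambda'+\max(\Lambda,\Lambda')+0.023\Lambda\}\ .
\]
The variable $\Delta_0$ occurs only in terms with $i=0$. Its coefficient is at most $Q_{00}\,xa(1.008\,\mu\xi^3\Lambda_0-p)$.

\medskip\noindent\emph{Numerical bounds.} The product $Wg$ decreases in $W$ for $W\ge1$. So $\Lambda=2$ for $g\ge1/2$ and $\Lambda\le2.83$ for $g\ge1/10$, and in both cases $\Lambda'=1$. For $g\le1/10$, use $\xi^3\le\min(g,(3/8)^3)$ and the fact that $W>2.425$ when $g=(3/8)^3$. This gives $\xi^3\Lambda\le0.607/2.425<0.251$ and $\xi^3\Lambda'\le0.1$. Substituting in the definitions yields the following table. Its last column contains lower bounds and the other columns contain upper bounds.
\[
\begin{array}{c|ccccccc|cc}
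g&\bar x&x+b&\tau&\bar m&K&\mu&\Theta&K\mu\Theta&p\\\hline
(0,\,0.1]&0.211&0.0573&1&0.282&1.15&1.38&0.357&0.57&0.63\\
{[0.1,\,0.5]}&0.316&0.2073&0.528&0.491&1.50&1.30&0.206&0.41&0.46\\
{[0.5,\,1)}&0.375&0.3948&0.106&0.642&2.03&1.24&0.161&0.41&0.44
\end{array}
\]
In each row, $K\mu\Theta<p$. Also, $\xi^3\Lambda_0\le0.251$ in each row, so $1.008\,\mu\xi^3\Lambda_0<0.35<p$. All the coefficients are therefore negative, and (\ref{eq:kkt}) follows.

\subsection{Proof of Lemma~\ref{lem:wide}}
Let $y$ start at $u$. Fix a column $i\le n-2$, and put $N\defeq n-1-i$ and $w\defeq w_{\lfloor N/2\rfloor}$. We will prove that
\begin{equation}
w\Var(Z_i\mid Z_{i+1:n-1})\le\Var(\wt Z_i\mid\wt Z_{i+1:n-1})\ .
\label{eq:step}
\end{equation}
Multiplying over $i$ gives $|T_n(d)|\,|X(y)|\le|\wt X|$, which proves the lemma.

Set $(\gamma,\nu)\defeq(g,1)$ if $i\ge1$ and $(\gamma,\nu)\defeq(\kappa(W-u),\kappa(u))$ if $i=0$. In both cases, $G_{ij}\ge\gamma$ for all $j>i$. If $N=1$, then $w=1$ and (\ref{eq:step}) follows at once. So assume that $N\ge2$.

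Split the lags $1,\ldots,N$ into odd and even ones. Let $\beta\defeq(f_1,f_3,\ldots)^\top$ and $\eta\defeq(f_2,f_4,\ldots)^\top$. Let $D_o=I+U_o$, $D_e=I+U_e$, and $B$ be the odd--odd, even--even, and odd--even blocks of $(f_{l-l'})_{l,l'=1}^N$.

\medskip\noindent\emph{The two variances.} On the path $y$, predict $Z_i$ by $\gamma\sum_{l\text{ odd}}f_lZ_{i+l}$. Since $G_{i,i+l}\ge\gamma$ and all entries of $G$ are at most $1$,
\[
\Var(Z_i\mid Z_{i+1:n-1})\le1-\gamma^2J,\qquad J\defeq\beta^\top(I-U_o)\beta\le\|\beta\|^2\ .
\]
On the zigzag, condition first on the even lags and then on the odd ones. Since $1-w=\eta^\top D_e^{-1}\eta$, this gives
\[
\Var(\wt Z_i\mid\wt Z_{i+1:n-1})=1-\nu^2(1-w)-\gamma^2(\beta-\theta\zeta)^\top S^{-1}(\beta-\theta\zeta)\ ,
\]
where
\[
\theta\defeq g\nu/\gamma\in(0,1],\qquad\zeta\defeq BD_e^{-1}\eta,\qquad S\defeq D_o-g^2BD_e^{-1}B^\top\ .
\]
The matrix of $\kappa$ on the points $\wt y_i,0,W$ has nonnegative determinant, so $1-\nu^2\ge(\gamma-g\nu)^2=\gamma^2(1-\theta)^2$. Also, $1-w\ge b^2$ by (\ref{eq:w}). Hence (\ref{eq:step}) follows from
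\begin{equation}
(\beta-\theta\zeta)^\top S^{-1}(\beta-\theta\zeta)-wJ\le(1-\theta)^2b^2\ .
\label{eq:goal}
\end{equation}

\medskip\noindent\emph{Proof of (\ref{eq:goal}).} By (\ref{eq:num}),
\[
\|U_o\|,\|U_e\|\le0.04,\quad\|D_e^{-1}\|\le1.042,\quad\|B\|\le2.002a,\quad\|\beta\|\le1.001a,\quad\|\eta\|\le1.001b\ .
\]
Thus $\|\zeta\|\le2.09ab$. The hypothesis $g\le\xi^3$ means that $ga\le b$, so $\|g^2BD_e^{-1}B^\top\|\le4.18b^2\le0.083b$. With $P\defeq S-I$, we obtain $\|P\|\le0.042$ and $\|S^{-1}\|\le1.044$.

The vector $\beta$ is within $0.001a$ of $(a,0,\ldots,0)^\top$. The first rows of $B$ and $U_o$ have norms at most $1.001a$ and $1.001b$, respectively. Therefore,
\[
\|B^\top\beta\|\le1.004a^2,\qquad\|U_o\beta\|\le1.004ab,\qquad\|P\beta\|\le1.09ab\ .
\]
The identity $S^{-1}=I-P+PS^{-1}P$ and (\ref{eq:w}) now give
\begin{align*}
\beta^\top S^{-1}\beta-wJ&=(1-w)J+g^2\beta^\top BD_e^{-1}B^\top\beta+(P\beta)^\top S^{-1}P\beta\\
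&\le(1.05+1.06+1.25)\,a^2b^2\le3.4\,a^2b^2\ .
\end{align*}
All entries of $\beta$, $B$, and $\eta$ are positive, so $\beta^\top B\eta\ge a^2b$. It follows that
\begin{align*}
\beta^\top S^{-1}\zeta&=\beta^\top B\eta-\beta^\top BD_e^{-1}U_e\eta-\beta^\top S^{-1}P\zeta\\
&\ge(1-0.084-0.092)\,a^2b\ge0.82\,a^2b\ .
\end{align*}
Finally, $\zeta^\top S^{-1}\zeta\le4.57a^2b^2\le0.1a^2b$. Since $\theta^2\le\theta$, the left side of (\ref{eq:goal}) is at most
\[
3.4\,a^2b^2-1.5\,\theta a^2b\ .
\]
If $\theta\ge3b$, this is negative. Otherwise, $\theta<0.06$ and $3.4a^2<0.48<(1-\theta)^2$. So (\ref{eq:goal}) holds in both cases.

\subsection{Proof of Lemma~\ref{lem:mi}}
Let $\mathcal E'\defeq\mathcal E\setminus\{0\}$ and $N\defeq n-1$. By the chain rule,
\[
\mathbb I[\wt Z_{\mathcal E};\wt Z_{\mathcal O}]=\mathbb I[\wt Z_{\mathcal E'};\wt Z_{\mathcal O}]+\mathbb I[\wt Z_0;\wt Z_{\mathcal O}\mid\wt Z_{\mathcal E'}]\ .
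\]
For the second term, use the notation of the preceding proof with $i=0$. Given $\wt Z_{\mathcal E'}$, the covariance of $\wt Z_{\mathcal O}$ with $\wt Z_0$ is $z\defeq\gamma(\beta-\theta\zeta)$. By (\ref{eq:floor}) and the summability of the $f_l$, we have $\|z\|\le C\gamma\le Cg^{1/4}$. The bound (\ref{eq:floor}) passes to Schur complements, so
\[
2\,\mathbb I[\wt Z_0;\wt Z_{\mathcal O}\mid\wt Z_{\mathcal E'}]=\log\left(1+\frac{z^\top S^{-1}z}{\Var(\wt Z_0\mid\wt Z_{1:N})}\right)\le\frac{\|z\|^2}{f(\pi)^2}\le C\sqrt g\ .
\]

For the first term, note that $\wt Z_{1:N}$ has covariance matrix $T_N(d)+gT_N(cd)$. Let $Y_N\defeq T_N(d)^{-1}T_N(cd)$. Its eigenvalues lie in $[-c(0),c(0)]$ because $c(0)T_N(d)\pm T_N(cd)\succeq0$. They are symmetric about zero because conjugation by $\operatorname{diag}((-1)^i)$ changes the sign of $Y_N$. Thus
\[
2\,\mathbb I[\wt Z_{\mathcal E'};\wt Z_{\mathcal O}]=-\log|I+gY_N|=\sum_{m\ge1}\frac{g^{2m}}{2m}\tr Y_N^{2m},\qquad\Phi(g)=\sum_{m\ge1}\frac{g^{2m}}{2m}\av{c^{2m}}\ .
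\]

For each $m$, we have $N^{-1}\tr Y_N^{2m}\to\av{c^{2m}}$ by the usual circulant approximation \cite{Gray06}. In detail, for $h=d$ and $h=cd$, replace $T_N(h)$ by the circulant with eigenvalues $h(2\pi j/N)$. The difference has trace norm at most $\sum_l|lh_l|\le C$, and all factors in $Y_N^{2m}$ have bounded spectral norm before and after the replacement. So the trace changes by an amount bounded in $N$, and it becomes $\sum_jc(2\pi j/N)^{2m}$.

Dominated convergence, with the bound $c(0)^{2m}$, now shows that
\[
\bigl|2\,\mathbb I[\wt Z_{\mathcal E'};\wt Z_{\mathcal O}]-N\Phi(g)\bigr|\le g^2\sum_{m\ge1}\bigl|\tr Y_N^{2m}-N\av{c^{2m}}\bigr|=g^2\,o(N)\ .
\]
The sum does not depend on $g$. Since $\Phi\ge0$ and $g^2\le\sqrt g$, the lemma follows.

\subsection{Proof of Lemma~\ref{lem:all} for $g\ge1/10$}
Let $q\defeq1/(1+gc)$, so that $\av{\log q}=\Phi(g)$. We first show that
\begin{equation}
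\tr(T_n(q)X)\le n+C\ .
\label{eq:trace}
\end{equation}
Define $h(\psi)\defeq\av{q(\cdot)f(\psi-\cdot)}$. Its Fourier coefficients are $h_l=q_lf_l$, so $\tr(T_n(q)X)=\tr(T_n(h)G)$. Since $0<q\le1/(1-c(0))$, we have $\sum_l|lh_l|\le C$.

The functions $q(\phi)$ and $f(\pi-\phi)$ are both even and increasing on $[0,\pi]$. By the Hardy--Littlewood rearrangement inequality, the integral of a product is largest when its factors are similarly ordered \cite{Hardy52}. Hence $h(\psi)\le h(\pi)$ for all $\psi$, and
\[
H\defeq h(\pi)I-T_n(h)\succeq0\ .
\]
With $\alpha\defeq\sqrt{(1+g)/2}$, we also have
\begin{equation}
\alpha^2h(0)+(1-\alpha^2)h(\pi)=\av{q\,(d+gcd)}=\av{d}=1\ .
\label{eq:one}
\end{equation}

Since $\kappa$ is a positive definite kernel, there are unit vectors $e(y)$ in a Hilbert space with inner products $\kappa(y-y')$. Let $s_i$ be the inner product of $e(y_i)$ with the unit vector $(e(0)+e(W))/\sqrt{2+2g}$. Then $G\succeq ss^\top$, and Lemma~\ref{lem:three}(a) gives $\alpha\le s_i\le1$. Writing $\mathbf 1$ for the all-ones vector and using $H\succeq0$ twice,
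\[
\tr(HG)\ge s^\top Hs\ge\alpha(2s-\alpha\mathbf 1)^\top H\mathbf 1\ .
\]
The entries of $\alpha(2s-\alpha\mathbf 1)$ lie in $[\alpha^2,2]$. The vector $H\mathbf 1$ differs from the nonnegative vector $(h(\pi)-h(0))\mathbf 1$ by at most $\sum_l|lh_l|$ in $1$-norm. Therefore, $\tr(HG)\ge n\alpha^2(h(\pi)-h(0))-C$. Since $\tr(T_n(h)G)=nh(\pi)-\tr(HG)$, this and (\ref{eq:one}) prove (\ref{eq:trace}).

To obtain the surplus, we perturb $q$. Let $\theta\defeq b/40$ and
\[
\hat q\defeq q-2\theta\cos2\phi=q(1-z),\qquad z\defeq2\theta(1+gc)\cos2\phi\ .
\]
We have $|z|\le0.1$. Since $c$ has only odd harmonics, $\av{z}=0$ and $\av{z^2}=4\theta^2\av{(1+g^2c^2)\cos^22\phi}\le4\theta^2$. So $\log(1-z)\ge-z-z^2$ gives $\av{\log\hat q}\ge\Phi(g)-4\theta^2$. On the other hand, $X_{i,i+2}\ge gb\ge4\theta$, so (\ref{eq:trace}) gives
\[
\tr(T_n(\hat q)X)=\tr(T_n(q)X)-2\theta\sum_{i=0}^{n-3}X_{i,i+2}\le n-8\theta^2n+C\ .
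\]
Applying (\ref{eq:tangent}) with $Q=T_n(\hat q)$ and then (\ref{eq:szego}), we get
\[
-\log|X|\ge n\Phi(g)+4\theta^2n-C\ .
\]
This proves the claim because $1/4\le\sqrt g\le1$.

\subsection{Proof of Lemma~\ref{lem:all} for $g\le1/10$ and $\xi\ge3/8$}
Let $A\defeq X-I$. With sums over positive $l$, put
\[
\sigma\defeq\sum_{l\ge2}f_l,\qquad F_o\defeq\sum_{l\text{ odd}}f_l^2,\qquad F_e\defeq\sum_{l\text{ even}}f_l^2\ .
\]

\medskip\noindent\emph{Lower bound on $-\log|X|$.} Let $z_j>-1$ be the eigenvalues of $A$. They add up to zero, so Jensen's inequality gives
\[
-\log|X|=\sum_j\{z_j-\log(1+z_j)\}=\sum_j\int_0^1\frac{z_j^2\,s}{1+sz_j}\,ds\ge\frac{\frac12\tr A^2}{1+\frac23\tr A^3/\tr A^2}\ .
\]
The entries of $A$ are nonnegative and its diagonal is zero. Hence
\[
\tr A^3=6\sum_{i<j<l}A_{ij}A_{jl}A_{il}\le3\sum_{i<j<l}(A_{ij}^2+A_{jl}^2)f_{l-i}\le3\sigma\tr A^2\ ,
\]
and therefore
\begin{equation}
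-\log|X|\ge\frac1{1+2\sigma}\sum_{i<j}A_{ij}^2\ .
\label{eq:frob}
\end{equation}

Let $E_l\defeq\sum_{i=0}^{n-1-l}(G_{i,i+l}^2-g^2)\ge0$. Scaling all coordinates by $\sqrt2$ squares both $\kappa$ and $g$. So Lemma~\ref{lem:three}(b) gives
\[
G_{i,i+l}^2+G_{i+l,i+2l}^2+G_{i,i+2l}^2\ge g^2+2\sqrt g\ .
\]
Summing over $i$ yields $2E_l+E_{2l}\ge2(\sqrt g-g^2)(n-2l)$, which is trivially true also when $2l\ge n$. Moreover, $\sum_lf_{2l}^2(2E_l+E_{2l})\le3\sum_lf_l^2E_l$. It follows that
\begin{align*}
\sum_{i<j}A_{ij}^2\ge\sum_{l\ge1}f_l^2\{g^2(n-l)+E_l\}&\ge n\{g^2F_o+\tfrac23(\sqrt g-g^2)F_e\}-C\sqrt g\\
&\ge ng^2(F_o+20F_e)+(0.01F_e\,n-C)\sqrt g\ .
\end{align*}
The last step uses $62g^{3/2}\le1.97$, which holds for $g\le1/10$. By (\ref{eq:frob}), it remains to prove that
\begin{equation}
(1+2\sigma)\Phi(g)\le g^2(F_o+20F_e)\ .
\label{eq:left}
\end{equation}

\medskip\noindent\emph{Upper bound on $\Phi$.} The functions $c^2$ and $d^2$ are even and $\pi$-periodic, and they decrease on $[0,\pi/2]$. For $d$, this is (\ref{eq:jacobi}) with $\xi^4$ in place of $\xi$. Chebyshev's integral inequality and $\av{d^2}\ge\av{d}^2=1$ give
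\[
\av{c^2}\le\av{c^2}\av{d^2}\le\av{c^2d^2}=2F_o\ .
\]
Next, $f\ge1-1/\rho$ implies that $|c|\le1-(1-1/\rho)/d$. Since $\av{1/d}\ge1$, this gives $\av{c^2}\le\av{|c|}\le1/\rho$. Consequently,
\[
\Phi(g)\le\frac{g^2\av{c^2}}{2(1-g^2)}\le\frac{g^2}{0.99}\min\left(F_o,\frac1{2\rho}\right).
\]
So (\ref{eq:left}) follows from
\begin{equation}
0.0102\,F_o+2.03\,\sigma\min\left(F_o,\frac1{2\rho}\right)\le20F_e\ .
\label{eq:last}
\end{equation}

If $3/8\le\xi\le3/5$, then $F_o\le1.001\xi^{-6}F_e$ and $\sigma\le\xi^4/(1-\xi^5)\le1.085\xi^4$. The left side of (\ref{eq:last}) is then at most
\[
1.001\,(0.0102\,\xi^{-6}+2.203\,\xi^{-2})F_e\le19.4F_e\ .
\]
If $\xi\ge3/5$, then $F_o\le f_1^2+F_e\le(\xi^{-6}+1)F_e\le22.5F_e$, and
\[
\frac\sigma\rho\le\frac1{\rho^2}\Bigl(\xi^4+3\sum_{l\ge1}\xi^{9l^2}\Bigr)\le(\xi^{-4}+3)F_e\le10.8F_e\ .
\]
The left side of (\ref{eq:last}) is then at most $0.0102F_o+1.015\,\sigma/\rho\le11.2F_e$. This completes the proof.

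\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:lower} gives the lower bound. For $\xi\le3/8$, Theorem~\ref{thm:opt} and Lemma~\ref{lem:wide} give the upper bound for all $t$.

Let $\xi>3/8$. The principal submatrices $\wt X_{\mathcal E}$ and $\wt X_{\mathcal O}$ agree with those of $T_n(d)$, except that the off-diagonal entries in row and column $0$ are multiplied by $\kappa(u)\le1$. This can only increase the variance of $\wt Z_0$ given the other even columns. So $|\wt X_{\mathcal E}|\,|\wt X_{\mathcal O}|\ge|T_n(d)|$, that is,
\[
-\log|\wt X|\le2\epsilon_t^*+2\,\mathbb I[\wt Z_{\mathcal E};\wt Z_{\mathcal O}]\ .
\]
By Lemmas~\ref{lem:mi} and~\ref{lem:all}, every path satisfies
\[
\log|X(y)|-\log|\wt X|\le2\epsilon_t^*-\{n/C-C-o(n)\}\sqrt g\ .
\]
The expression in braces depends only on $n$, $\xi$, and $\rho$, and it is positive for all large $n$. Hence $L\le\epsilon_t^*$ for all $t\ge t_0(\xi,\rho)$.

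For the finitely many $t<t_0$, Hadamard's inequality and (\ref{eq:floor}) give $L\le-\frac n2\log f(\pi)\le C$.

\subsection{Proof of Proposition~\ref{prop:sharp}}
Here $g=\xi^p$. Choose $r\ge4$ such that $s\defeq1/(r-1)$ satisfies $p(1-2s)^2>3$. For a symmetric matrix $A$ of fixed size with zero diagonal, $-\log|I+A|=(1+o(1))\sum_{i<j}A_{ij}^2$ as $A\to0$.

Above the diagonal, both $\wt X$ and $T_n(d)$ have $t$ entries equal to $b$, and their other entries are $o(b)$. So $-\frac12\log|\wt X|$ and $\epsilon_t^*$ are both $(1+o(1))tb^2/2$.

Now let $y$ repeat the pattern $0,\,W,\,sW,\,(1-s)W$. Its lag-one entries are at most $a\xi^{p(1-2s)^2}=o(b)$. Its lag-two entries are $b\xi^{ps^2}=o(b)$, and the entries at larger lags are at most $f_3=o(b)$. So the optimal log-determinant lies between $-o(b^2)$ and $0$, and the claim follows.

\subsection{Proof of Proposition~\ref{prop:two}}
Label the rows $0,1,2$. For any choice of sampled rows in one, two, or three consecutive columns, write the correlation matrix as $X^0+P$, where $X^0$ keeps the entries between locations in the same row. Then $X^0=I+O(\xi)$ and $\tr((X^0)^{-1}P)=0$. An entry of $P$ equals $\xi^3/\rho$ for adjacent rows in one column and is $O(\xi^4)$ otherwise. Expanding to second order in $P$,
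\begin{equation}
\log|X^0+P|=\log|X^0|-J\xi^6/\rho^2+O(\xi^7)\ ,
\label{eq:two}
\end{equation}
where $J$ counts the columns whose two sampled rows are adjacent.

By (\ref{eq:two}), twice the Markov objective $\mathbb H[Z_0]+\mathbb H[Z_1\mid Z_0]+\mathbb H[Z_2\mid Z_1]$ equals, up to a constant,
\[
J'\log(1-a^2)-J\xi^6/\rho^2+O(\xi^7)\ .
\]
Here $J$ is counted over all three columns, and $J'$ is the number of rows shared by consecutive columns, summed over the two steps. For small $\xi$, the planner first minimizes $J'$ and then $J$. The minimum $J'=2$ is attained exactly when consecutive row sets differ. Subject to this, the minimum $J=1$ is attained only by
\[
\{0,2\},\ \{0,1\},\ \{0,2\}
\]
and its mirror image. For this choice, $|X^0|=(1-b^2)\{(1-a^2)^2-(a^2-b)^2\}$.

The choice $\{0,2\},\{0,1\},\{1,2\}$ has the same start and has $|X^0|=(1-b^2)(1-a^2)^2$. By (\ref{eq:two}), its entropy is larger by
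\[
-\frac12\log\left(1-\frac{(a^2-b)^2}{(1-a^2)^2}\right)+O(\xi^6)=\frac{\xi^4}{2\rho^4}+O(\xi^6)\ .
\]

\end{document}
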